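# Five Nodes Suffice to Show That Graph Neural Networks Overfit the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) receives a graph even when the label depends only on the node features. Bechler-Speicher, Amos, Gilad-Bachrach and Globerson proved that gradient descent need not learn to disregard this graph: after training on infinite data, a change in the graph distribution alone can raise the error of a linear GNN to at least $1/4$. Their proof combines an implicit-bias theorem, KKT conditions, and Gaussian correlation limits on growing graphs. We give a direct proof that consists of the chain rule, a monotone scalar recursion, and a count over four coin flips. It uses two graphs on five nodes and no external theorem, and it holds for every feature dimension, initialization and step size. We also recover the extrapolation guarantee for regular graphs, and obtain an exact error formula for the Gaussian features of the original construction.

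## 1 Introduction

In many graph classification tasks, it is not known in advance whether the edges matter. A message-passing GNN seems well suited to this uncertainty, because it can discard the edges by setting some of its weights to zero. Whether training finds such weights is a separate matter.

Bechler-Speicher et al. (2024) showed that it may not. Their main theorem (Theorem 3.2 there) concerns a linear GNN trained by Gradient Descent (GD) on labels that do not depend on the graph. It provides training and test distributions, differing only in their graphs, for which infinite training data still leave a test error of at least $1/4$. Earlier, Yehudai et al. (2021) showed that GNNs can fit a training distribution and yet fail when the local graph structure changes.

The only proof of this theorem that we know of is the original one, which has three stages. First, it invokes the theory of implicit bias (Gunasekar et al., 2018; see also Soudry et al., 2018) to replace GD by a max-margin problem. Second, it uses the KKT conditions of that problem to show that training on regular graphs aligns the two weight vectors of the GNN. Third, it tests the model on stars with scalar Gaussian features, and computes the limits of two correlation coefficients as the number of nodes grows.

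Here we ask how much of this machinery the theorem needs. We keep the idea of training on regular graphs and testing on stars, and the alignment identity is also due to Bechler-Speicher et al. However, alignment is already present in every gradient, so neither the implicit-bias theorem nor the KKT conditions are required. This is an instance of the standard fact that GD moves a linear model within the span of its inputs (e.g., Zhang et al., 2017). Yehudai et al. (2021, Appendix A) use related reasoning for a one-layer GNN that counts edges. We then replace the asymptotic calculation by a five-node example whose error is exactly $4/16$.

**Our contributions are** (1) a short, self-contained proof of the extrapolation failure theorem, which applies to the GD iterates themselves; (2) a derivation of the guarantee for regular graphs from the same identity; and (3) a closed form for the error under Gaussian features. The first does not depend on the other two.

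## 2 Graph Overfitting on Five Nodes

This section fixes the model and describes the example behind our proof.

### 2.1 Preliminaries

We use the model for which Bechler-Speicher et al. state their theorems: one linear layer with sum-pooling, scalar output, and no bias or readout. An example $G=(X,A)$ consists of an undirected graph $A$ and node features $x_1,\dots,x_n\in\mathbb R^d$. The parameters $\theta=(w_1,w_2)$ are the *root weights* and the *topological weights*, and the output is

$$
f_\theta(G)=\sum_{i}\Big(w_1\cdot x_i+w_2\cdot\sum_{j\in N(i)}x_j\Big)=\sum_i\big(w_1+\deg(i)\,w_2\big)\cdot x_i. \tag{1}
$$

As in their analysis, a *graph-less teacher* assigns the label $y=\operatorname{sign}(w^*\cdot\tilde x)$, where $\tilde x=\sum_i x_i$ and $w^*\ne0$. We normalize $\|w^*\|=1$, and consider distributions under which $w^*\cdot\tilde x\neq0$ almost surely. The error of a model $f$ is $\Pr[yf(G)\le0]$.

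Training on infinite data means running GD on the expected loss $L(\theta)=\mathbb E\,\ell(yf_\theta(G))$ over the training distribution. Writing $f_t=f_{\theta_t}$, the update with step size $\eta>0$ is

$$
\theta_{t+1}=\theta_t-\eta\,\mathbb E\big[\ell'(yf_t(G))\,y\,\nabla_\theta f_\theta(G)\big]. \tag{2}
$$

Here $\ell$ is the logistic or the exponential loss. The proof of the main theorem uses only that $\ell'$ is continuous and negative.

Bechler-Speicher et al. identify the learned model with the *max-margin solution*, which minimizes $\|\theta\|$ subject to $yf_\theta(G)\ge1$ on the training data. We cover this reading as well.

### 2.2 The Cycle and the Star

**Data.** Each of five nodes receives the feature $x_i=\varepsilon_iw^*$, where the $\varepsilon_i$ are independent uniform signs. Under the training distribution $P_1$, the graph is the five-cycle. Under the test distribution $P_2$, it is the star with center $1$ and leaves $2,\dots,5$.

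**Outcome.** The teacher takes a majority vote of the five signs. We will see that training on the cycle produces a weighted vote, in which node $i$ has weight $1+2\deg(i)$. On the star these weights are $9,3,3,3,3$, so the center counts as three leaves. Table 1 compares the two votes.

*Table 1: The two votes on the star, multiplied by the sign of the center. Their signs differ only when $k=3$.*

| Number $k$ of leaves opposing the center | 0 | 1 | 2 | **3** | 4 |
|---|---|---|---|---|---|
| Probability | 1/16 | 4/16 | 6/16 | **4/16** | 1/16 |
| Teacher: $5-2k$ | 5 | 3 | 1 | **−1** | −3 |
| GNN: $7-2k$ | 7 | 5 | 3 | **1** | −1 |

## 3 Theoretical Analysis

We now state the results formally. Complete proofs are in the Appendix, where Sections A.1 and A.2 prove the main theorem.

### 3.1 Gradient descent on regular graphs

On an $r$-regular graph, the gradient with respect to $w_2$ is $r$ times the gradient with respect to $w_1$. Summing over the steps gives the following.

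**Lemma 3.1 (Aligned updates).** *If all training graphs are $r$-regular, then $\theta_t=\theta_0+(v_t,rv_t)$, where*

$$
v_0=0,\qquad v_{t+1}=v_t+\eta\,\mathbb E\big[\,|\ell'(yf_t(G))|\;y\tilde x\,\big]. \tag{3}
$$

*Consequently, on every graph, regular or not,*

$$
f_t(G)=f_0(G)+\sum_i\big(1+r\deg(i)\big)\,v_t\cdot x_i. \tag{4}
$$

### 3.2 Failure and success of extrapolation

The next result is the main theorem of Bechler-Speicher et al., with explicit distributions and an exact error.

**Theorem 3.2 (Failure of extrapolation).** *For every graph-less teacher, in any dimension, the distributions $P_1$ and $P_2$ of Section 2.2 have the same i.i.d. node features and satisfy the following. For every initialization and every step size, GD on infinite data from $P_1$ has, at all sufficiently large times, error $0$ on $P_1$ and error exactly $1/4$ on $P_2$. The same errors hold for the limiting direction of GD and for the max-margin solution.*

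For the proof, we observe that $v_t$ is a multiple of $w^*$ that grows without bound. The sum in Equation 4 therefore decides the prediction, and Table 1 gives its sign.

The error arises because Equation 4 weighs nodes unequally. On a regular test graph the weights are equal again, which yields the companion guarantee of Bechler-Speicher et al. (their Theorem 3.3).

**Theorem 3.3 (Extrapolation between regular graphs).** *Let the training graphs be $r$-regular and the test graphs $r'$-regular, with the same arbitrary distribution of $X$.*

1. *If $\theta_0=0$, the training and test errors are equal at every step.*
2. *For any $\theta_0$, if $L(\theta_t)\to0$, then the test error tends to $0$.*
3. *The max-margin solution, whenever it exists, has test error $0$.*

The hypothesis in part 2 holds for the logistic loss when $\mathbb E\|\tilde x\|^2<\infty$ and the step size is small. Section A.3 includes the standard argument.

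#### 3.2.1 The error under Gaussian features

The original construction uses Gaussian features and an arbitrary training degree $r\ge1$, and its error approaches $1/2$ on large stars. Equation 4 gives this too, in every dimension and at finite graph size. In particular, the distributions can be chosen independently of the teacher.

**Theorem 3.4 (Error and degree variation).** *Let the node features be i.i.d. $\mathcal N(0,I_d)$, and train on $r$-regular graphs of a fixed size, with $r\ge1$. Test on a fixed graph with $n\ge2$ nodes whose degrees have mean $\mu$ and standard deviation $\sigma$. For every teacher, initialization and step size,*

$$
\liminf_{t\to\infty}\ \Pr[yf_t(G)\le0]\ \ge\ \frac1\pi\arctan\frac{r\sigma}{1+r\mu}. \tag{5}
$$

*If $\theta_0=0$, the test error equals the right-hand side for every $t\ge1$. For stars, this value exceeds $1/4$ when $n\ge14$, and tends to $1/2$ as $n\to\infty$.*

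The proof reads the error as an angle between two hyperplanes. Directional convergence of GD under spherically symmetric data has been studied by Lin and Zhang (2021) and Meng et al. (2025). We do not need it, because a wrong direction of $v_t$ only increases the angle.

## 4 Practical Implications

In our example, validation data from the training distribution show no errors at all. The dependence on the graph becomes visible only when the degrees are made uneven. Equation 5 measures the effect through $\sigma/(\mu+1/r)$. When $r\mu$ is large, this is close to the coefficient of variation $\sigma/\mu$, which Bechler-Speicher et al. reduce in their experiments. The formula concerns an idealized linear model, and does not predict accuracies on their benchmarks.

## 5 Future Work

Like the theorem we reprove, our results concern a single linear layer. With several layers or nonlinear activations, the initialization no longer enters additively as it does in Equation 4. It would be interesting to find an equally small example for such networks that works from a generic initialization.

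## 6 Conclusion

Graph overfitting in a linear GNN can be proved without a general theory of where GD converges. Every update on a regular graph ties the topological weights to the root weights. After training on the five-cycle, this gives the center of a five-node star three votes, and the model is wrong a quarter of the time.

## A Proofs and Extensions

### A.1 Proof of Lemma 3.1

On an $r$-regular graph, Equation 1 gives $\nabla_\theta f_\theta(G)=(\tilde x,r\tilde x)$. Since $\ell'<0$, Equation 2 yields $\theta_t=\theta_0+(v_t,rv_t)$ with $v_t$ as in Equation 3. Substituting this in Equation 1 gives Equation 4. ∎

### A.2 Proof of Theorem 3.2

Let $s=\varepsilon_1+\dots+\varepsilon_5$. This number is odd, so $|s|\ge1$, $y=\operatorname{sign}(s)$ and $y\tilde x=|s|\,w^*$.

**Training.** The cycle is $2$-regular. By Equations 3 and 4, $v_t=c_tw^*$ for a scalar $c_t$, and $f_t=f_0+5c_ts$ on the cycle. Thus $c_0=0$ and

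$$
c_{t+1}=c_t+h(c_t),\qquad h(c)=\eta\,\mathbb E_{P_1}\Big[\,\big|\ell'\big(yf_0+5c|s|\big)\big|\;|s|\,\Big].
$$

The function $h$ is a finite sum of positive continuous functions. Hence $c_t$ increases, and $c_t\to\infty$, because a finite limit would be a zero of $h$. In particular, $f_t$ eventually has the sign of $s$ on all $32$ training inputs.

**Testing.** On the star, let $k$ be the number of leaves with $\varepsilon_i\ne\varepsilon_1$. Then $s=(5-2k)\varepsilon_1$, whereas Equation 4 gives

$$
f_t=f_0+c_t\big(9\varepsilon_1+3(\varepsilon_2+\dots+\varepsilon_5)\big)=f_0+3c_t(7-2k)\varepsilon_1 .
$$

For large $t$, the last term determines the sign on all $32$ test inputs. The numbers $5-2k$ and $7-2k$ have opposite signs exactly when $k=3$. The test error is therefore $\binom43/2^4=1/4$.

**The limiting model.** Let $u=(w^*,2w^*)$. The calculation above, with $f_0=0$, shows that every positive multiple of $u$ has errors $0$ and $1/4$. Since $\theta_t=\theta_0+c_tu$, GD converges in direction to $u$. The margin constraints read $|s|\,\theta\cdot u\ge1$ for $|s|\in\{1,3,5\}$, so the max-margin solution is $u/\|u\|^2$. ∎

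**Extension to finite samples.** The argument also applies when $\mathbb E_{P_1}$ is replaced by the average over any nonempty sample from $P_1$. Only the function $h$ and the scale of the max-margin solution change. So the theorem also holds if infinite data is understood as a limit of growing samples.

### A.3 Proof of Theorem 3.3

Couple a training example $G$ and a test example $G'$ so that they share $X$, and hence $y$. Equation 4 gives

$$
f_t(G')-f_0(G')=\kappa\,\big(f_t(G)-f_0(G)\big),\qquad \kappa=\frac{1+rr'}{1+r^2}>0. \tag{6}
$$

If $\theta_0=0$, the two outputs have the same sign, which proves part 1.

For part 2, the loss is positive and decreasing, so for every $M$,

$$
\Pr[yf_t(G)\le M]\le L(\theta_t)/\ell(M)\to0.
$$

Thus $yf_t(G)\to\infty$ in probability. The $f_0$ terms in Equation 6 do not depend on $t$, so $yf_t(G')\to\infty$ in probability as well.

For part 3, every training input $(\tilde x,r\tilde x)$ lies in the subspace $\{(v,rv):v\in\mathbb R^d\}$. Projecting $\theta$ orthogonally onto this subspace preserves all training outputs, and strictly shortens any $\theta$ outside it. The max-margin solution therefore has the form $(v,rv)$, and satisfies $yf(G')=\kappa\,yf(G)\ge\kappa>0$ almost surely. ∎

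**Convergence of the loss.** We include the textbook argument for smooth convex functions. For the logistic loss, $0\le\ell''\le1/4$, so $L$ is convex and its gradient is $\beta$-Lipschitz, with $\beta=(1+r^2)\,\mathbb E\|\tilde x\|^2/4$. Let $\eta\le1/\beta$. For any parameter vector $z$, smoothness and then convexity give

$$
L(\theta_{t+1})\le L(\theta_t)-\frac\eta2\|\nabla L(\theta_t)\|^2\le L(z)+\frac{\|\theta_t-z\|^2-\|\theta_{t+1}-z\|^2}{2\eta}.
$$

The losses are nonincreasing, so summing gives $L(\theta_T)\le L(z)+\|\theta_0-z\|^2/(2\eta T)$. Take $z=(\lambda w^*,0)$. Then $L(z)=\mathbb E\,\ell(\lambda|w^*\cdot\tilde x|)\to0$ as $\lambda\to\infty$, by bounded convergence. Hence $L(\theta_T)\to0$.

### A.4 Proof of Theorem 3.4

**Training.** As in the perceptron argument (Novikoff, 1962), we track progress along the teacher. By Equations 3 and 4, $w^*\cdot(v_{t+1}-v_t)=H(v_t)$, where

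$$
H(v)=\eta\,\mathbb E\Big[\,\big|\ell'\big(yf_0+(1+r^2)\,y\,v\cdot\tilde x\big)\big|\;|w^*\cdot\tilde x|\,\Big]>0 .
$$

Since $|\ell'(z)|\le e^{|z|}$ and the features are Gaussian, $H$ is finite and continuous by dominated convergence. It thus has a positive minimum on every closed ball. If $v_t$ visited one ball infinitely often, the increasing sequence $w^*\cdot v_t$ would tend to infinity, contradicting those visits. Therefore $\|v_t\|\to\infty$.

**Testing.** Two nonzero linear forms in a standard Gaussian vector differ in sign with probability $\phi/\pi$, where $\phi$ is the angle between their coefficient vectors (Sheppard, 1899; Goemans and Williamson, 1995). Indeed, the projection of the Gaussian onto a plane containing both vectors has a uniform direction, and the signs differ on two arcs of length $\phi$.

Put $a_i=1+r\deg(i)$, and let $\alpha$ be the angle between $a$ and the all-ones vector $\mathbf 1$. The components of $a$ parallel and orthogonal to $\mathbf 1$ have lengths $\sqrt n(1+r\mu)$ and $\sqrt n\,r\sigma$, so

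$$
\alpha=\arctan\frac{r\sigma}{1+r\mu}<\frac\pi2 .
$$

As linear forms in $X$, the teacher has coefficient matrix $\mathbf 1w^{*\top}$, and $f_t-f_0$ has coefficient matrix $av_t^\top$. The cosine of the angle between them is

$$
\frac{a\cdot\mathbf 1}{\|a\|\sqrt n}\cdot\frac{v_t\cdot w^*}{\|v_t\|}\le\cos\alpha. \tag{7}
$$

Since $\|v_t\|\to\infty$, adding the fixed coefficients of $f_0$ changes this angle by $o(1)$. This proves Equation 5.

**Zero initialization.** Suppose $\theta_0=0$ and $v_t$ is a nonnegative multiple of $w^*$. In Equation 3, the factor $|\ell'(yf_t)|\,y$ then depends only on $w^*\cdot\tilde x$. The component of $\tilde x$ orthogonal to $w^*$ is independent of this factor and has mean zero, so $v_{t+1}=v_t+H(v_t)w^*$. By induction, $v_t$ is a positive multiple of $w^*$ for all $t\ge1$. Equation 7 is then an equality, and the error is $\alpha/\pi$.

**Stars.** A star on $n\ge5$ nodes has $\mu<2$ and mean squared degree $n-1$, so $\sigma^2>n-5$. Hence

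$$
\tan\alpha\ge\frac{\sigma}{1+\mu}>\frac{\sqrt{n-5}}{3}.
$$

This gives $\alpha/\pi>1/4$ for $n\ge14$, and $\alpha/\pi\to1/2$ as $n\to\infty$. ∎
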